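# Minimax Rates for Learning the Distribution of Rupture Times from Noisy Piecewise-Geodesic Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract** In a piecewise-geodesic mixed effects model, each subject changes dynamics at their own rupture times. We study how fast the law of a rupture time can be estimated in Wasserstein distance, with no parametric assumption on the random effects. There are $n$ subjects, each seen at $k$ uniform random times through Gaussian noise of known variance. The phases range over a compact part of a regularly parametrized analytic family, such as the geodesics of an analytic manifold. Ruptures are separated and velocity jumps are bounded below.

A fixed, sufficiently large $k$ gives the rate $n^{-c/\log\log n}$, whereas the law of the time shift of an analytic template cannot then be learned faster than $1/\log n$. For $k\ge C\log n$ we obtain the rate $n^{-1/5}k^{-3/10}+n^{-1/2}$. If the model contains time shifts, this is optimal up to constants for $k\le n^{1-\epsilon}$ and for $k\ge n$. If it also contains amplitude scalings, a polynomial rate is possible exactly when $k$ is at least of order $\log n$. For broken sticks with $5\le k=o(\log n)$, we compute the exact exponent of the risk, which is given by a Green function.

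**Keywords** Deconvolution · Longitudinal data · Minimax rates · Nonlinear mixed effects model · Random change point

## 1 Introduction

A tumor under treatment often shrinks for a while and then grows again. The time of this escape differs between patients and is never observed: the physician only has a few noisy measurements. One would like to know how this time is distributed in the population, and how it relates to the speed of the initial response.

Chevallier, Debavelaere and Allassonnière [5] built a model for these questions. They extended the geodesic mixed effects model of Schiratti et al. [13] to trajectories made of several phases, joined at individual *rupture times*. Their theory assumes Gaussian random effects. It concerns the convergence of the maximum a posteriori estimator to a set of best-fitting parameters, and gives no rate. It leaves open how much the data say about the law of the rupture times when this law is not prescribed.

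The available theory suggests that they say little. Recovering a latent law through Gaussian noise is a deconvolution problem, whose optimal rates are logarithmic [3, 6, 7, 18]. Faster rates have been obtained by fitting each subject separately and pooling the results, as in Castillo and Loubes [4] for random shifts and, with a bias correction, in Jochmans and Weidner [9]. These guarantees need a number of measurements per subject that grows like a power of the number of subjects. Random change points go back at least to Joseph and Wolfson [10], and there are minimax results for locating deterministic kinks in one signal [19] or in a panel [11]. We know of no minimax result for the law of a subject-specific kink.

We show that rupture times escape the logarithmic barrier. The model is a compact class of piecewise-analytic trajectories with separated, nondegenerate kinks. It is observed at uniform times with a known Gaussian noise level. When the class contains the time shifts and amplitude scalings of one trajectory, the minimax Wasserstein risk over all laws on the class has the following order.

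| Visits per subject | Minimax risk |
|---|---|
| $k_0\le k\le C\log n$ | $\exp\big(-\Theta\big(\log n/\log(2+k^{-1}\log n)\big)\big)$ |
| $C\log n\le k\le n^{1-\epsilon}$ | $n^{-1/5}k^{-3/10}$ |
| $k\ge n$ | $n^{-1/2}$ |

The dimension, the curvature and the number of phases only affect the constants, including $k_0$. In the second regime the risk is polynomially smaller than the precision $k^{-1/2}$ of an individual fit.

The reason is simplest for a broken stick $\gamma(t)=x+vt+w(t-\tau)_+$. Since $\gamma''=w\,\delta_\tau$, the second derivative of the mean curve is the law of $\tau$ weighted by $w$. It can be estimated at a polynomial rate, as in convex regression [8]. The difficulty is to remove the unobserved weight, which may depend on $\tau$ in any way. We use other visits of the same subject to do so. When they are numerous, they also select the subjects whose rupture is near the time under study, which reduces the variance.

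Several tools are borrowed. Polynomial approximation, paired with moment matching for lower bounds, comes from Lepski et al. [12] and Cai and Low [1]. The use of a best approximation of $1/w$ is closest to the work of Wu and Yang [17] on support size. Cancelling Gaussian noise by adding imaginary noise is due to Stefanski [15]. The study of sparse-to-dense transitions follows Cai and Yuan [2], who treat the mean curve.

Section 2 defines the model. Section 3 states the rates and builds the estimators, the longer proofs being deferred to Appendices A and B. Section 4 treats logistic curves, geodesics and broken sticks.

## 2 A Mixed Effects Model with Unspecified Law

### 2.1 Individual Trajectories

Let $\mathcal Z$ be a real-analytic manifold of dimension $p$, and let $\Phi:\mathbb R\times\mathcal Z\to\mathbb R^d$ be real-analytic. The curves $\Phi(\cdot,z)$ are the *phases*. Fix $m\ge2$. A *trajectory* is a continuous curve $\gamma:[0,1]\to\mathbb R^d$ such that

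$$\gamma=\Phi(\cdot,z^\ell)\ \text{ on }[\tau^{\ell-1},\tau^\ell],\qquad 0=\tau^0<\dots<\tau^m=1 .$$

We consider a set $\Gamma$ of trajectories, closed for the uniform norm, and assume throughout:

- (H1) *Regular parametrization.* The map $z\mapsto\Phi(\cdot,z)$ is injective, and no nonzero tangent vector $\dot z$ satisfies $\partial_z\Phi(t,z)\dot z=0$ for all $t$.
- (H2) *Nondegenerate ruptures.* There are a compact $Z\subset\mathcal Z$ and $\delta,\eta>0$ such that every $\gamma\in\Gamma$ satisfies $z^\ell\in Z$ and $\tau^\ell-\tau^{\ell-1}\ge\delta$ for all $\ell$, and
$$|\partial_t\Phi(\tau^\ell,z^{\ell+1})-\partial_t\Phi(\tau^\ell,z^\ell)|\ge\eta\qquad(1\le\ell<m).$$

The ruptures are the points where $\gamma$ is not differentiable. By analyticity and (H1), $\gamma$ therefore determines all its parameters. These range over a compact set. Hence $\Gamma$ is compact and the parameters are continuous functions of $\gamma$.

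### 2.2 Observations and Target

Let $\gamma_1,\dots,\gamma_n$ be drawn from an unknown law $\mu$ on $\Gamma$. We observe the pairs $(t_{i,j},y_{i,j})$, where

$$y_{i,j}=\gamma_i(t_{i,j})+\varepsilon_{i,j},\qquad 1\le i\le n,\quad 1\le j\le k .$$

The times are uniform on $[0,1]$ and are not sorted. The errors are $\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$ known. Trajectories, times and errors are all independent.

We fix one index $\ell<m$ and write $\tau=\tau^\ell$. To describe the dependence between the rupture and the phases, we also fix a real-analytic *mark* $\kappa=\kappa(z^1,\dots,z^m)$. The target is

$$F_\kappa(t)=\mathbb E_\mu\big[\kappa\,\mathbf 1_{\tau\le t}\big].$$

For $\kappa=1$, it is the distribution function of $\tau$. Taking for $\kappa$ a rate parameter of one phase, or a product of two such parameters, gives the mixed moments of these rates among the subjects who have escaped by time $t$.

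Let $\mathcal P_1$ be the set of **all** laws on $\Gamma$. For an integer $\beta\ge2$, let $\mathcal P_\beta$ be the set of laws for which $F_\kappa\in C^\beta(\mathbb R)$ and $|F_\kappa^{(\beta)}|\le B$. The minimax risk is

$$R^\kappa_\beta(n,k)=\inf_{\hat F}\ \sup_{\mu\in\mathcal P_\beta}\ \mathbb E\int_\delta^{1-\delta}|\hat F(t)-F_\kappa(t)|\,dt .$$

We write $R_\beta$ when $\kappa=1$. Between distribution functions of laws on $[\delta,1-\delta]$, this loss is the Wasserstein distance $W_1$.

The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or $\mu$. All statements are for $n$ large enough.

## 3 Estimation of the Law of the Rupture Times

### 3.1 Rates of Convergence

Set

$$\Lambda_{n,k}=\frac{\log n}{\log(2+k^{-1}\log n)},\qquad \Delta_{n,k}=(nk^{3/2})^{-\beta/(2\beta+3)} .$$

For fixed $k$, $\Lambda_{n,k}\sim\log n/\log\log n$. For $\beta=1$, $\Delta_{n,k}=n^{-1/5}k^{-3/10}$.

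**Theorem 1 (Upper bounds)** *Assume* (H1) *and* (H2). *There is an integer $k_0$, independent of $n$, such that:*

1. *for all $k\ge k_0$, $\ R^\kappa_\beta(n,k)\le C\exp(-c\Lambda_{n,k})$;*
2. *for all $k\ge C\log n$, $\ R^\kappa_\beta(n,k)\le C(\Delta_{n,k}+n^{-1/2})$.*

Lower bounds require some variability in $\Gamma$. We use the two most common random effects.

- (H3) *Time shifts.* There are a curve $g:\mathbb R\to\mathbb R^d$ and a compact interval $J$ of positive length such that, for all $u\in J$, the curve $t\mapsto g(t-u)$ belongs to $\Gamma$ and has $\tau=u$.
- (H4) *Amplitudes.* In addition to (H3), there are $y_0\in\mathbb R^d$ and a compact interval $W$ of positive length such that $t\mapsto y_0+w(g(t-u)-y_0)$ belongs to $\Gamma$ for all $u\in J$ and $w\in W$.

**Theorem 2 (Lower bounds)** *Assume* (H1) *and* (H2). *If $\beta\ge2$, let $B$ be large enough, depending on $J$ and $\beta$.*

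1. *Under* (H4), *for every fixed $C_*$ and all $1\le k\le C_*\log n$, $\ R_\beta(n,k)\ge c\exp(-C\Lambda_{n,k})$.*
2. *Under* (H3), *for every fixed $\epsilon>0$ and all $1\le k\le n^{1/\beta-\epsilon}$, $\ R_\beta(n,k)\ge c\,\Delta_{n,k}$. Moreover, $R_\beta(n,k)\ge c\,n^{-1/2}$ for all $k$.*

The proofs are in Appendices A and B. Under (H4), a sequence $k=k_n$ thus allows a polynomial rate if and only if $\liminf k_n/\log n>0$, whatever $\beta$. Under (H3), the parametric rate is reached with $n^{1/\beta}$ visits and not with $n^{1/\beta-\epsilon}$. Between these two values, our bounds differ by a factor at most $Cn^\epsilon$.

### 3.2 The Logarithmic Barrier for Other Random Effects

The rates above are due to the kink. The next result applies to the time shift of a single analytic geodesic, or of a template whose junction has been smoothed analytically. It also applies to the amplitude in (H4).

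**Proposition 1** *Let $(\gamma_u)$ be curves indexed by an interval of positive length. Assume that $u\mapsto\gamma_u(t)$ extends holomorphically to a fixed complex neighborhood of this interval, with a bound independent of $t$. Then the minimax $W_1$ risk for estimating an arbitrary law of $u$ is at least $c/(\sqrt k\log n)$.*

All our lower bounds use the following lemma. Let $\varphi_x$ be the density of $\mathcal N(x,\sigma^2I)$ on $\mathbb R^{kd}$. Define

$$V(x)=\big(x^{\otimes j}/(\sigma^j\sqrt{j!})\big)_{j\ge0},$$

with values in the Hilbert sum of the tensor powers. The map $V$ is entire on $\mathbb C^{kd}$ and $\|V(x)\|=e^{|x|^2/2\sigma^2}$. By Cauchy's inequalities, its derivatives on a Euclidean ball have bounds that do not depend on $k$.

**Lemma 1** *For a finite signed measure $\nu$ and a probability measure $\lambda$, both compactly supported,*

$$\int\frac{\big(\int\varphi_x(y)\,\nu(dx)\big)^2}{\int\varphi_{x'}(y)\,\lambda(dx')}\,dy\ \le\ \int\Big\|\int V(x-x')\,\nu(dx)\Big\|^2\lambda(dx').$$

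*Proof* By Jensen's inequality, $(\int\varphi_{x'}\,d\lambda)^{-1}\le\int\varphi_{x'}^{-1}\,d\lambda$. Expand the square and use

$$\int\frac{\varphi_{x_1}\varphi_{x_2}}{\varphi_{x'}}=e^{(x_1-x')\cdot(x_2-x')/\sigma^2}=\langle V(x_1-x'),V(x_2-x')\rangle.\qquad\square$$

We apply this lemma conditionally on the visit times, together with Le Cam's method [16, Chapter 2]. If the laws of one subject's data under two hypotheses have $\chi^2$ divergence at most $C/n$, then the two laws of the whole sample have an overlap $\int\min(dP_0,dP_1)\ge e^{-C}/2$. The sum of the two risks of any estimator is then at least $c$ times the distance between the two targets.

*Proof (Proposition 1)* Fix an interior point $u_0$ and let $a=c/\sqrt k$, with $c$ small. Put mass $2^{-L}\binom{L+1}{j}$ at $u_0+ja/(L+1)$ for $0\le j\le L+1$. The even and the odd indices define two probability measures with the same first $L$ moments. Their $W_1$ distance is at least $a/(L+1)$.

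Let $x(u)=(\gamma_u(t_j))_{j\le k}$ and $u'\in[u_0,u_0+a]$. The map $u\mapsto V(x(u)-x(u'))$ is holomorphic and bounded by $C$ on $|u-u_0|\le2a$. On $[u_0,u_0+a]$, it is therefore within $C2^{-L}$ of a polynomial of degree $L$. Lemma 1 gives $\chi^2\le C4^{-L}$. Take $L=\lceil\log n\rceil$. □

### 3.3 Construction of the Estimators

#### 3.3.1 Straightening the Rupture

On a curved space, $\gamma''$ is no longer a point mass. We replace this property by a formula for $(t-\tau)_+$ that is affine in $\gamma(t)$, with coefficients analytic in a few averages of $\gamma$.

Given disjoint intervals $I_1,\dots,I_r$ and probability measures $\pi=(\pi_1,\dots,\pi_r)$ on them, put

$$X_\pi(\gamma)=\Big(\int\gamma\,d\pi_j\Big)_{j\le r}\in\mathbb R^N,\qquad N=rd.$$

On $\mathbb C^N$, $\|\cdot\|$ is the maximum norm. The dot product on $\mathbb C^d$ is bilinear.

**Lemma 2 (Local affine formulas)** *There are disjoint closed intervals $I_1,\dots,I_r\subset[0,1]$ of positive length, finitely many centers $x_q\in\mathbb R^N$, and $\rho>0$, with the following properties.*

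(a) *Every $X_\pi(\gamma)$ is within $\rho$ of some $x_q$, and $\|X_\pi(\gamma)-X_{\pi'}(\gamma)\|\le\rho$ for all $\pi,\pi'$.*

(b) *For all $q$, $\pi$ and $t\in[0,1]$, there are functions $\tau_q(x)$, $\kappa_q(x)$, $A_q(t,x)$, $B_q(t,x)$ on the polydisc $\|x-x_q\|<8\rho$. They are holomorphic in $x$, real for real $x$, bounded by $C$, and Borel in $(\pi,t,x)$. Whenever $\gamma\in\Gamma$ and $X=X_\pi(\gamma)$ lies in this polydisc,*

$$\tau_q(X)=\tau,\qquad\kappa_q(X)=\kappa,\qquad A_q(t,X)\cdot\gamma(t)+B_q(t,X)=(t-\tau)_+ .$$

With few visits we cannot tell which chart to use, so we glue the charts into polynomials. Let $\|P\|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$.

**Lemma 3 (Global polynomial formula)** *For all $L\ge1$, $\pi$ and $t$, there are polynomials $a(t,\cdot)$ and $b(t,\cdot)$, Borel in $(\pi,t)$, of degree at most $CL$ and with $\|a\|_1+\|b\|_1\le C^L$, such that*

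$$\big|a(t,X_\pi(\gamma))\cdot\gamma(t)+b(t,X_\pi(\gamma))-\kappa\,(t-\tau)_+\big|\le C2^{-L}\qquad\text{for all }\gamma\in\Gamma .$$

Both lemmas are proved in Appendix A.1.

#### 3.3.2 Anchors and Probes

Consider one subject. Let $k\ge k_0:=r+1$ and $k'=\lfloor k/(r+1)\rfloor$. Call the first $rk'$ visits *anchors* and the next $k'$ visits *probes*. We denote the probes by $(T_j,Y_j)$.

Let $\mathcal E$ be the event that each $I_j$ contains at least $c_0k$ anchors. For $c_0>0$ small enough,

$$\mathbb P(\mathcal E)\ge c\quad\text{and}\quad\mathbb P(\mathcal E^c)\le Ce^{-ck}\qquad\text{for all }k\ge k_0 .$$

For large $k$ this follows from Hoeffding's inequality. For the finitely many other values, take $c_0k\le1$. Put $\Omega=\mathbf 1_{\mathcal E}/\mathbb P(\mathcal E)$.

On $\mathcal E$, let $\pi_j$ be the empirical measure of the anchor times in $I_j$. Let $\bar y\in\mathbb R^N$ list the averages of the corresponding measurements. Then $\bar y=X+D\zeta_1$, where $X=X_\pi(\gamma)$, $\zeta_1$ is standard Gaussian given $\gamma$ and the times, and $D$ is a known diagonal matrix with entries at most $C/\sqrt k$. Draw an independent standard Gaussian vector $\zeta_2$ and set

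$$\hat X=\bar y+\mathrm iD\zeta_2=X+D\zeta,\qquad\zeta=\zeta_1+\mathrm i\zeta_2 .$$

The law of $\zeta$ is invariant under multiplication by unit complex numbers, and $\mathbb E|\zeta|^{2L}\le(CL)^L$. Hence, for a polynomial $P$ of degree at most $L$, given $\gamma$ and the times,

$$\mathbb E\,P(\hat X)=P(X),\qquad\mathbb E|P(\hat X)|^2\le\|P\|_1^2\,\big(C(1+L/k)\big)^L. \tag{1}$$

This construction works for any fixed disjoint intervals of positive length.

#### 3.3.3 The Two Estimators

Let $K\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\beta-1$. For $h\le\delta/2$, put $K_h=K(\cdot/h)/h$ and $H_h(u)=\int_{-\infty}^uK_h$. Then $\mathbb E[\kappa H_h(t-\tau)]=F_\kappa*K_h(t)$. This function is within $Ch$ of $F_\kappa$ in $L^1$ for every $\mu$, since $F_\kappa$ has bounded variation. On $\mathcal P_\beta$ it is within $Ch^\beta$.

Our estimators have the form $\hat F(t)=\operatorname{Re}\,n^{-1}\sum_i\xi_i(t)$, where $\xi_i$ is computed from subject $i$. With $t$ ranging over $[\delta,1-\delta]$, their risk is at most

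$$Ch^\beta+\sup_t\big|\mathbb E\xi(t)-\mathbb E[\kappa H_h(t-\tau)]\big|+\Big(\frac1n\int\mathbb E|\xi(t)|^2dt\Big)^{1/2}. \tag{2}$$

Averaging over $\zeta_2$ removes the randomization without increasing the risk.

*Few visits.* We use one probe and the polynomials of Lemma 3:

$$\xi(t)=\Omega\,K_h'(t-T_1)\,\big[a(T_1,\hat X)\cdot Y_1+b(T_1,\hat X)\big]. \tag{3}$$

*Many visits.* Let $s=s_0/\sqrt k$, where $s_0\ge1$ is a large constant, and assume $h\le s\le1$. Let $\mathsf N$ be the standard normal distribution function, extended as an entire function. Fix $\phi\in C_c^\infty(-\delta,\delta)$ equal to one on $[-\delta/2,\delta/2]$, and set

$$\omega(u)=e^{-u^2/4s^2},\qquad\psi(u)=\phi(u)\,\frac{H_h(u)-\mathsf N(u/s)}{\omega(u)} .$$

Split the visits into two halves and apply Section 3.3.2 to each. The first half selects the center $x_q$ nearest to its vector $\bar y$. The second half provides $\pi$, $\hat X$ and $k'\asymp k$ probes. With $\hat\tau=\tau_q(\hat X)$, let

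$$\xi(t)=\kappa_q(\hat X)\Big\{\mathsf N\Big(\frac{t-\hat\tau}{s}\Big)+\frac{\omega(t-\hat\tau)}{k'}\sum_{j\le k'}\psi''(t-T_j)\big[A_q(T_j,\hat X)\cdot Y_j+B_q(T_j,\hat X)\big]\Big\}. \tag{4}$$

We set $\xi=0$ if $\mathcal E$ fails in either half or if $\|\hat X-x_q\|\ge8\rho$.

The first term of (4) estimates the law at resolution $k^{-1/2}$. The second recovers the finer details from the kink. The factor $\omega$ essentially restricts it to the subjects whose rupture is within about $k^{-1/2}$ of $t$. This is why $k^{3/2}$, rather than $k$, appears in the rate.

## 4 Application to Treatment Monitoring Models

### 4.1 Piecewise Logistic Curves

Take $\Phi(t,z)=z_1+z_2S$, where $S=(1+e^{-z_3t-z_4})^{-1}$, $z_2\ne0$ and $z_3>0$. The limits at $\pm\infty$ determine $z_1$ and $z_2$, and then $S$ determines $z_3$ and $z_4$. Suppose next that

$$\dot z_1+\dot z_2S+z_2S(1-S)(\dot z_3t+\dot z_4)=0\qquad\text{for all }t .$$

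The same limits give $\dot z_1=\dot z_2=0$, and then $\dot z_3=\dot z_4=0$. Thus (H1) holds.

In the tumor score model of [5, Section 4.1], a decreasing logistic is followed by an increasing one. The slopes at the rupture have opposite signs. So (H2) holds when the fixed and random effects range over a compact set on which both phases are nonconstant and the rupture stays in $[\delta,1-\delta]$. Theorem 1 then applies with unknown fixed effects and an arbitrary joint law of the six random effects.

Changing the individual time shift of that model translates the curve. Multiplying both scaling factors by $w$ dilates it about its value at the rupture. So (H3) and (H4) hold when the set of random effects has an interior point. In that case the table of Section 1 gives the minimax risk, whether or not the fixed effects are known.

### 4.2 Piecewise Geodesics on a Manifold

Let $M$ be a complete real-analytic Riemannian manifold, analytically embedded in $\mathbb R^d$. Take $\mathcal Z=TM$ and $\Phi(t,(x,v))=\operatorname{Exp}_x(tv)$. The parameter is the value and the velocity at $t=0$, so (H1) holds.

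Let $\Gamma$ consist of all trajectories satisfying (H2) for given $Z,\delta,\eta$. Theorem 1 applies with no condition on the curvature. Suppose that one trajectory has its phases in the interior of $Z$ and satisfies the inequalities of (H2) strictly. Its small time shifts stay in $\Gamma$, so (H3) holds and the last two lines of the table give the minimax risk.

If $m=2$ and $M$ is simply connected with nonpositive curvature, one can take $k_0=5$ in every dimension. Indeed, a geodesic then depends diffeomorphically on its values at any two distinct times. Two times in $(0,\delta)$ and two in $(1-\delta,1)$ determine both phases and their unique meeting time. These four times can replace the grid built in Steps 1 and 2 of the proof of Lemma 2.

### 4.3 Broken Sticks: The Exact Exponent

Let $\Gamma$ consist of the curves $x+vt+w(t-\tau)_+$, with $(x,v)$ in a nonempty compact set, $\tau\in[\delta,1-\delta]$ for some $\delta<1/2$, and $w\in W$. Here $W\subset\mathbb R^d\setminus\{0\}$ is compact with nonempty interior. Define

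$$E_L(W)=\min\big\{\sup\nolimits_W|P|\ :\ \deg P\le L,\ P(0)=1\big\},\qquad G(W)=-\lim_{L\to\infty}\tfrac1L\log E_L(W).$$

The limit exists because $E_{L+L'}\le E_LE_{L'}$. The polynomial $1-|w|^2/\max_W|w|^2$ shows that $E_2<1$, so $G(W)>0$. A polynomial of degree $L$ bounded by one on a fixed cube has $\|P\|_1\le C^L$, as its Chebyshev expansion shows. Hence $E_L\ge C^{-L}$ and $G(W)<\infty$.

The number $G(W)$ is the value at $0$ of the pluricomplex Green function of $W$, the logarithm of Siciak's extremal function [14]. For $W=[w_-,w_+]\subset(0,\infty)$, Chebyshev polynomials are extremal and

$$G(W)=\log\frac{\sqrt{w_+}+\sqrt{w_-}}{\sqrt{w_+}-\sqrt{w_-}} .$$

**Theorem 3 (Exact exponent, broken sticks)** *Let $\beta\ge1$, with $B$ large enough if $\beta\ge2$. If $5\le k=o(\log n)$, then*

$$R_\beta(n,k)=\exp\Big(-\big(G(W)+o(1)\big)\frac{\log n}{\log(k^{-1}\log n)}\Big).$$

For fixed $k\ge5$, the risk is thus $n^{-(G(W)+o(1))/\log\log n}$. The leading exponent depends neither on the noise level nor on $k$.

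*Proof* Write $u=k^{-1}\log n\to\infty$ and fix $\epsilon\in(0,1)$.

*Upper bound.* Take two disjoint closed intervals in $[0,\delta)$ and two in $(1-\delta,1]$, so that $r=4$. If $\bar t_j$ is the mean of $\pi_j$ and $X=(X_1,\dots,X_4)$, then

$$w=\frac{X_4-X_3}{\bar t_4-\bar t_3}-\frac{X_2-X_1}{\bar t_2-\bar t_1}.$$

This is linear in $X$, with bounded coefficients. Let $\hat w$ be the same function of $\hat X$.

Let $P$ attain $E_L$, and write $1-P(w)=Q(w)\cdot w$ with $\deg Q<L$ and $\|Q\|_1\le C^L$. Let $\psi_t(t')$ be $H_h(t-t')$ multiplied by a fixed function of $C_c^\infty(0,1)$ equal to one on $[\delta,1-\delta]$. Integration by parts gives $\int_0^1\psi_t''\gamma=H_h(t-\tau)\,w$. By (1), the statistic

$$\xi(t)=\Omega\,\psi_t''(T_1)\,Q(\hat w)\cdot Y_1$$

has mean $\mathbb E[H_h(t-\tau)(1-P(w))]$ and second moment at most $h^{-3}(C(1+L/k))^L$. Take $h=E_L\ge C^{-L}$. By (2), the risk is at most

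$$CE_L+n^{-1/2}\big(C(1+L/k)\big)^{L/2}.$$

For $L=\lfloor(1-\epsilon)\log n/\log u\rfloor$ we have $L/k\le u$, so the second term is at most $n^{-\epsilon/2+o(1)}$. Since $L\to\infty$ and $L=o(\log n)$, the term $E_L=e^{-(G(W)+o(1))L}$ dominates.

*Lower bound.* Take $L=\lceil(1+\epsilon)\log n/\log u\rceil$. Then $L/k\ge u/\log u\to\infty$. For any constant $C_1$, it follows that $L\log(L/(C_1k))\ge(1+\epsilon-o(1))\log n$. Lemma 4 of Appendix B gives $R_\beta\ge cE_L$. Finally, let $\epsilon\to0$. □

## 5 Discussion and Perspective

Relaxing the geodesic assumption makes the model larger, but it also makes the timing of the disease easier to learn. With a fixed, sufficiently large number of visits, the law of a rupture time can be estimated faster than any power of $1/\log n$. This is impossible for the time shift of an analytic template. The contrast is in line with the simulations of [5], where the representative rupture time was recovered well even when other parameters were not, although those simulations concern a different estimator.

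Our results are asymptotic, and we make no claim about the size of the constants in a clinical cohort. We have assumed bounded random effects, a known noise level, and visit times independent of the trajectory. We have not minimized $k_0$, nor checked (H1) for the exp-parallel shape model of [5]. Without (H4), we do not know for which manifolds a bounded number of visits allows a polynomial rate. It also remains to decide whether likelihood-based estimators attain the rates above.

## A Proof of the Upper Bounds

### A.1 Lemmas

*Proof (Lemma 2)*

*Step 1: determining sets.* Call a finite set $\mathcal S$ of times *determining* if $z\mapsto(\Phi(t,z))_{t\in\mathcal S}$ is injective on $Z$ and immersive at each point of $Z$. We claim that every open interval contains such a set.

By (H1) and analyticity in $t$, finitely many times of the interval make this map immersive at a given $z$. It is then an injective immersion on an open neighborhood $U_z$. Finitely many $U_z$ cover $Z$. The pairs of $Z^2$ lying in none of the corresponding sets $U_z\times U_z$ form a compact set disjoint from the diagonal. Each such pair, together with all nearby pairs, is separated by one time of the interval. Compactness proves the claim.

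*Step 2: a grid that determines the trajectory.* Let $M_2$ bound $|\partial_t^2\Phi|$ on $[0,1]\times Z$. Cut $[0,1]$ into closed cells of equal length $l$, with $10l\le\delta$ and $3lM_2<\eta$. Choose a determining set in the interior of each cell, and let $t_1,\dots,t_r$ be all the chosen times. We show that $X_0(\gamma)=(\gamma(t_j))_j$ is injective on $\Gamma$.

Suppose $X_0(\gamma)=X_0(\tilde\gamma)$. In a cell whose interior contains no rupture of either curve, they follow the same phase. Let $u$ be a rupture of $\gamma$, from phase $z$ to phase $z'$. Consider the block of five cells centered on a cell containing $u$. It contains no other rupture of $\gamma$ and at most one of $\tilde\gamma$. So $\tilde\gamma$ follows $z$ in one of the two left cells and $z'$ in one of the two right cells. Since $z\ne z'$, it switches from $z$ to $z'$ at some time $\tilde u$ of the block. Taylor's formula gives

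$$0=|\Phi(\tilde u,z')-\Phi(\tilde u,z)|\ge\eta|\tilde u-u|-M_2|\tilde u-u|^2 .$$

As $|\tilde u-u|\le3l$, this forces $\tilde u=u$. All ruptures and phases therefore agree. By compactness, $X_0$ is a homeomorphism onto its image.

*Step 3: one chart.* Let $I_j=[t_j-\epsilon,t_j+\epsilon]$, with $\epsilon$ small enough that these intervals are disjoint and stay in their cells. Trajectories are uniformly Lipschitz, so $\|X_\pi-X_0\|\le C\epsilon$ on $\Gamma$.

Fix $\gamma_*\in\Gamma$. For each phase $i$, choose a cell inside $(\tau_*^{i-1},\tau_*^i)$ and analytic coordinates near $z_*^i$. Some $p$ scalar components of the values $\Phi(t_j,z)$, with $t_j$ in this cell, form a map with invertible differential at $z^i_*$. The same components of $\int\Phi(t,z)\,\pi_j(dt)$ are holomorphic on a fixed complex neighborhood of $z^i_*$. As $\epsilon\to0$, they converge there to the former map, uniformly in $z$ and $\pi$.

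By Cauchy's inequalities, the contraction proof of the inverse function theorem applies uniformly in $\pi$ for small $\epsilon$. It gives holomorphic functions $\mathsf z^i(x)$ on a fixed neighborhood of $X_0(\gamma_*)$, real for real $x$ and continuous in $\pi$. They satisfy $\mathsf z^i(X_\pi(\gamma))=z^i(\gamma)$ for all $\gamma$ in a fixed neighborhood of $\gamma_*$. Shrinking the neighborhoods and $\epsilon$ keeps their values as close to $z_*^i$ as we wish.

Let $w_*$ be the velocity jump of $\gamma_*$ at $\tau_*$. The function $w_*\cdot(\Phi(t,z')-\Phi(t,z))$ vanishes at $(\tau_*,z_*^\ell,z_*^{\ell+1})$, and its $t$-derivative there is $|w_*|^2>0$. By the implicit function theorem, near that point,

$$w_*\cdot\big(\Phi(t,z')-\Phi(t,z)\big)=\big(t-\vartheta(z,z')\big)\,U(t,z,z'),$$

where $\vartheta$ and $U$ are holomorphic and $U$ is bounded away from zero. We may assume that this holds for $|t-\tau_*|\le\alpha$, with $\alpha<\delta/2$, and that $|\vartheta-\tau_*|<\alpha/2$.

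Define the chart functions for $\tau$ and $\kappa$ as $\vartheta(\mathsf z^\ell,\mathsf z^{\ell+1})$ and $\kappa(\mathsf z^1,\dots,\mathsf z^m)$. For $|t-\tau_*|\le\alpha$, put

$$A=\frac{w_*}{U(t,\mathsf z^\ell,\mathsf z^{\ell+1})},\qquad B=-A\cdot\Phi(t,\mathsf z^\ell).$$

For $t<\tau_*-\alpha$, put $A=0$ and $B=0$. For $t>\tau_*+\alpha$, put $A=0$ and $B=t-\vartheta(\mathsf z^\ell,\mathsf z^{\ell+1})$.

For $\gamma$ near $\gamma_*$, continuity at the rupture gives $\vartheta(z^\ell,z^{\ell+1})=\tau$. Checking the cases $t\le\tau$ and $t\ge\tau$ then gives $A\cdot\gamma(t)+B=(t-\tau)_+$ at $x=X_\pi(\gamma)$. Since $X_0^{-1}$ is continuous, there are $\rho_*,\epsilon_*>0$ such that (b) holds on the polydisc of center $X_0(\gamma_*)$ and radius $\rho_*$, for all $\epsilon\le\epsilon_*$.

*Step 4: covering.* Finitely many of these polydiscs, with their radii halved, cover $X_0(\Gamma)$. Let $16\rho$ be the least of their original radii, and let $(x_q)$ be a finite $\rho/2$-net of $X_0(\Gamma)$. The polydisc of center $x_q$ and radius $8\rho$ lies in one of the charts, whose functions we use. Take $\epsilon$ smaller than the finitely many $\epsilon_*$ and such that $\|X_\pi-X_0\|\le\rho/2$. This gives (a) and (b). □

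*Proof (Lemma 3)* Let $a_q$ and $b_q$ be the Taylor polynomials of total degree $L$ of $\kappa_qA_q$ and $\kappa_qB_q$ at $x_q$. By Cauchy's inequalities, their coefficient norms are at most $C^L$, and their errors on $\|x-x_q\|\le4\rho$ are at most $C2^{-L}$. With $X=X_\pi(\gamma)$, the quantity

$$|a_q(t,X)\cdot\gamma(t)+b_q(t,X)-\kappa(t-\tau)_+|$$

is thus at most $C2^{-L}$ if $\|X-x_q\|\le3\rho$, and at most $C^L$ in all cases.

Fix a cube containing all the $X_\pi(\gamma)$. For $x$ in this cube, let $\mathsf S_x$ be the random point of the cube with mean $x$ whose coordinates are independent rescaled binomials with $L'$ trials. Let $p_q(x)$ be the probability that $x_q$ is the center nearest to $\mathsf S_x$, ties being broken by a fixed rule. The $p_q$ are Bernstein polynomials of degree at most $NL'$, with $\|p_q\|_1\le C^{L'}$. On the cube they are nonnegative and sum to one.

If $\|\mathsf S_X-X\|\le\rho$, then by Lemma 2(a) the nearest center is within $2\rho$ of $\mathsf S_X$, hence within $3\rho$ of $X$. Hoeffding's inequality gives

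$$\sum_{q:\ \|X-x_q\|>3\rho}p_q(X)\le2Ne^{-cL'} .$$

Take for $L'$ a large constant multiple of $L$, and set $a=\sum_qp_qa_q$ and $b=\sum_qp_qb_q$. □

### A.2 Proof of Theorem 1

*Part 1.* It suffices to treat $\beta=1$. We use (3). For $t\in[\delta,1-\delta]$,

$$\int_0^1K_h'(t-t')(t'-\tau)_+\,dt'=H_h(t-\tau).$$

The weight $\Omega$ is bounded, has mean one, and is independent of $\gamma$ and of the probe. By (1) and Lemma 3,

$$\big|\mathbb E\xi(t)-\mathbb E[\kappa H_h(t-\tau)]\big|\le\frac{C2^{-L}}h,\qquad\mathbb E|\xi(t)|^2\le h^{-3}\big(C(1+L/k)\big)^{CL}.$$

With $h=2^{-L/2}\delta/2$, the bound (2) becomes

$$C2^{-L/2}+n^{-1/2}\big(C(1+L/k)\big)^{CL}.$$

Take $L=\lfloor c_1\Lambda_{n,k}\rfloor$ with $c_1$ small. Then $1\le L\le\log n$ for large $n$, so $\log(C(1+L/k))\le C\log(2+k^{-1}\log n)$. The second term is therefore at most $n^{-1/2+Cc_1}\le n^{-1/4}$. Since $\Lambda_{n,k}\le\log n/\log2$, both terms are at most $Ce^{-c\Lambda_{n,k}}$.

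*Part 2.* We use (4).

*The kernel.* For $|u|>h$, the ratio in the definition of $\psi$ equals $\operatorname{sign}(u)\,\mathsf N(-|u|/s)\,e^{u^2/4s^2}$. Its derivative of order $j\le2$ is there at most $Cs^{-j}e^{-u^2/8s^2}$ in absolute value. For $|u|\le h\le s$, that derivative is at most $Ch^{-j}$. Hence

$$\|\psi\|_\infty\le C,\qquad\|\psi''\|_\infty\le Ch^{-2},\qquad\int|\psi''|\le Ch^{-1},\qquad\int|\psi''|^2\le Ch^{-3}. \tag{5}$$

Moreover, uniformly in real $u$,

$$\mathsf N(u/s)+\omega(u)\psi(u)=H_h(u)+O\big(e^{-\delta^2/8s^2}\big). \tag{6}$$

For real $u$ and complex $v$, we also have

$$|\mathsf N((u+v)/s)|\le2e^{|v|^2/s^2},\qquad|\omega(u+v)|^2\le e^{-u^2/4s^2}\,e^{3|v|^2/2s^2}. \tag{7}$$

The first bound follows by integrating the normal density along a vertical segment. The second follows from $\operatorname{Re}(u+v)^2\ge u^2/2-3|v|^2$. Until $s_0$ is fixed below, the constants do not depend on it.

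*The good event.* Let $\mathcal G$ be the event that $\mathcal E$ holds in both halves, that $\bar y$ is within $\rho$ of its conditional mean in the first half, and that $\|\hat X-X\|\le\rho$ in the second. It is independent of $\gamma$ and of the probes, and $\mathbb P(\mathcal G^c)\le Ce^{-c_2k}$.

On $\mathcal G$, the selected center is within $3\rho$ of the conditional mean in the first half. Lemma 2(a) then gives $\|X-x_q\|\le4\rho$ and $\|\hat X-x_q\|\le5\rho$. All chart functions are uniformly Lipschitz on the polydisc of radius $5\rho$.

*The mean.* The expectation of one term of the sum in (4) over its probe is $\mathsf m(t,\hat X)$, where

$$\mathsf m(t,x)=\int_0^1\psi''(t-t')\big[A_q(t',x)\cdot\gamma(t')+B_q(t',x)\big]\,dt'$$

is holomorphic in $x$. The function $t'\mapsto\psi(t-t')$ has compact support in $(0,1)$. On $\mathcal G$, Lemma 2(b) and integration by parts therefore give $\mathsf m(t,X)=\psi(t-\tau)$.

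Condition on $\mathcal G$, $\gamma$, the anchor times and the first half. The law of $\hat X-X$ is still invariant under multiplication by unit complex numbers. The mean value property of holomorphic functions yields

$$\mathbb E[\xi(t)\mid\gamma,\mathcal G]=\kappa\,\big\{\mathsf N((t-\tau)/s)+\omega(t-\tau)\psi(t-\tau)\big\}. \tag{8}$$

*The second moment.* On $\mathcal G$ we have $|\hat\tau-\tau|/s\le C|\zeta|/s_0$. By (5), $|\mathsf m(t,\hat X)|\le C+C|\zeta|/(h\sqrt k)$, and the average over the probes has conditional variance at most $C/(kh^3)$. By (7), the second moment of $\xi(t)$ over the probes is at most

$$Ce^{C|\zeta|^2/s_0^2}\Big\{1+e^{-(t-\tau)^2/4s^2}\Big(\frac{|\zeta|^2}{kh^2}+\frac1{kh^3}\Big)\Big\}.$$

Outside $\mathcal G$, either $\xi=0$ or $|\hat\tau|\le C$. By (5) and (7), the same second moment is then at most $Ch^{-4}e^{C_2k/s_0^2}$.

Fix $s_0$ so large that $C_2/s_0^2\le c_2/2$ and $|\zeta|^2e^{C|\zeta|^2/s_0^2}$ is integrable. Since $\int e^{-(t-\tau)^2/4s^2}dt\le Ck^{-1/2}$, we get

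$$\int\mathbb E|\xi(t)|^2dt\le C\big(1+k^{-3/2}h^{-3}+h^{-4}e^{-ck}\big).$$

By (6), (8) and the bound outside $\mathcal G$, the middle term of (2) is at most $Ch^{-2}e^{-ck}$.

*Conclusion.* The risk is at most

$$C\big(h^\beta+n^{-1/2}+(nk^{3/2}h^3)^{-1/2}+h^{-2}e^{-ck}\big).$$

Suppose $k\le n^{1/\beta}$ and take $h=(nk^{3/2})^{-1/(2\beta+3)}$. Then $n^{-1/2}\le h\le k^{-1/2}\le s$. The first and third terms equal $\Delta_{n,k}$, and the last is at most $n^{-1/2}$ once $k\ge C\log n$. If $k>n^{1/\beta}$, use only $\lfloor n^{1/\beta}\rfloor$ visits, for which $\Delta_{n,k}\asymp n^{-1/2}$. □

## B Proof of the Lower Bounds

### B.1 Hiding the Rupture Behind the Amplitude

Recall $E_L(W)$ from Section 4.3.

**Lemma 4** *Let $W$ be a compact subset of a Euclidean space, with nonempty interior. Suppose that, for all $u\in J$ and $w\in W$, the class $\Gamma$ contains a trajectory $\gamma^0(t)+\mathsf D(t,u)w$ with $\tau=u$. Here $\gamma^0$ is a fixed curve and $\mathsf D$ is a bounded continuous matrix-valued function. There is $C_1$ such that, for $B$ large enough,*

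$$L\ge2C_1k\ \text{ and }\ (C_1k/L)^L\le1/n\quad\Longrightarrow\quad R_\beta(n,k)\ge c\,E_L(W).$$

*Proof* On polynomials of degree at most $L$, with the uniform norm on $W$, the functional $P\mapsto P(0)$ has norm $1/E_L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $W$, of total variation one, such that $\int P\,d\nu=E_LP(0)$ for all these polynomials.

Fix two distinct laws $\lambda_0,\lambda_1$ with smooth densities supported in $J$. Define two probability laws of $(u,w)$ by

$$\mu_0=\lambda_0\otimes\nu^++\lambda_1\otimes\nu^-,\qquad\mu_1=\lambda_1\otimes\nu^++\lambda_0\otimes\nu^- .$$

Their first marginals are convex combinations of $\lambda_0$ and $\lambda_1$, so both laws lie in $\mathcal P_\beta$ for large $B$. We have $\mu_0-\mu_1=(\lambda_0-\lambda_1)\otimes\nu$ and $\nu(W)=E_L$. The two targets are therefore at distance $E_L\,W_1(\lambda_0,\lambda_1)$.

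Fix the visit times and let $x=(\gamma(t_j))_{j\le k}$. A polynomial of degree at most $L$ in $x$ is a polynomial of degree at most $L$ in $w$, whose value at $w=0$ does not depend on $u$. Its integral against $\mu_0-\mu_1$ thus vanishes. Since $|x|\le C\sqrt k$, Lemma 1 gives

$$\chi^2\le4\sum_{j>L}\frac{(Ck)^j}{j!}\le4\sum_{j>L}\Big(\frac{C_1k}{L}\Big)^j\le\frac4n,\qquad C_1=eC .$$

Le Cam's method concludes the proof. □

### B.2 Proof of Theorem 2

*Part 1.* Under (H4), Lemma 4 applies with $\gamma^0=y_0$ and $\mathsf D(t,u)=g(t-u)-y_0$, and $E_L(W)\ge C^{-L}$. Put $v=k^{-1}\log n\ge1/C_*$ and $L=\lceil C_3\Lambda_{n,k}\rceil$. For $C_3\ge2$ large enough,

$$\frac Lk\ge\frac{C_3\,v}{\log(2+v)}\ge2C_1\sqrt{2+v}.$$

Hence $(C_1k/L)^L\le(2+v)^{-L/2}\le1/n$, and Lemma 4 gives the claim.

*Part 2.* We only use the trajectories $g(\cdot-u)$ with $u\in J$. By (H2) and (H3), $g$ is Lipschitz on $[0,1]-J$. It has finitely many kinks there, and bounded derivatives of each order between them.

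*The hypotheses.* Let $f_0$ be a smooth density supported in $J$ and equal to a positive constant on a subinterval $J'$. Let $\phi_0\in C_c^\infty(0,1)$ be nonzero and orthogonal to the polynomials of degree less than $b$, where the integer $b\ge1$ is chosen below.

Put $h=(nk^{3/2})^{-1/(2\beta+3)}$, so that $h\le k^{-1/2}$. Place $M_h\asymp1/h$ cells $[u_j,u_j+h]$ with disjoint interiors in $J'$. For $\theta\in\{0,1\}^{M_h}$, let $u$ have density

$$f_\theta(u)=f_0(u)+c_3h^{\beta-1}\sum_j\theta_j\,\phi_0\Big(\frac{u-u_j}h\Big).$$

For $c_3$ small, these densities are at least $f_0/2$ and define elements of $\mathcal P_\beta$. On the $j$-th cell, the distribution function depends on $\theta$ only through $\theta_j$. Changing $\theta_j$ moves it by $ch^{\beta+1}$ in $L^1$.

It suffices to show that two hypotheses differing in one coordinate satisfy $\chi^2\le C/n$ for one subject. Indeed, averaging over $\theta$ and applying Le Cam's bound in each cell, as in Assouad's lemma, then gives

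$$R_\beta\ge cM_hh^{\beta+1}\ge c\,\Delta_{n,k}.$$

*The divergence.* Fix a cell $j$ and the visit times, and write $x(u)=(g(t_i-u))_{i\le k}$. Let $\lambda$ be the uniform law on the points of $J'$ within $k^{-1/2}$ of $u_j$. Every $f_\theta(u)\,du$ dominates $ck^{-1/2}\lambda$. By Lemma 1, the conditional divergence is at most

$$C\sqrt k\ \sup_{u'\in\operatorname{supp}\lambda}\Big\|h^{\beta-1}\int\phi_0\Big(\frac{u-u_j}h\Big)\,V\big(x(u)-x(u')\big)\,du\Big\|^2. \tag{9}$$

Call visit $i$ *near* if $t_i-u$ is a kink of $g$ for some $u$ in the cell. The number $N_j$ of near visits satisfies $\mathbb EN_j\le Ckh$. Let $\tilde x(u)$ be obtained from $x(u)$ by freezing the near coordinates at their values for $u=u_j$. For $u$ in the cell,

$$|x(u)-\tilde x(u)|\le Ch\sqrt{N_j},\qquad|x(u)-x(u')|+|\tilde x(u)-x(u')|\le C .$$

Replacing $x(u)$ by $\tilde x(u)$ thus changes the norm in (9) by at most $Ch^{\beta+1}\sqrt{N_j}$.

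The map $\tilde x$ is smooth on the cell, and its derivatives of orders $1,\dots,b$ have norm at most $C\sqrt k$. By the chain rule, the $b$-th derivative of $u\mapsto V(\tilde x(u)-x(u'))$ has norm at most $Ck^{b/2}$. Taylor's formula and the vanishing moments of $\phi_0$ bound the remaining norm by $Ch^\beta(h\sqrt k)^b$. Averaging over the visit times, we obtain

$$\chi^2\le C\sqrt k\,h^{2\beta}\big(kh^3+(kh^2)^b\big).$$

The first term is $C/n$ by the choice of $h$. Also,

$$kh^2=(k^\beta/n)^{2/(2\beta+3)}\le n^{-2\beta\epsilon/(2\beta+3)} .$$

Choose $b$, depending on $\epsilon$ and $\beta$, so that $(kh^2)^b\le n^{-2}$. Since $k\le n$, this gives $\chi^2\le C/n$.

*The parametric bound.* Fix a smooth nonzero function $\phi_1$ supported in $J'$, with zero integral. Compare the densities $f_0$ and $f_0+n^{-1/2}\phi_1$. Their distribution functions are $cn^{-1/2}$ apart, and their $\chi^2$ divergence is at most $C/n$. Passing from $u$ to the observations cannot increase this divergence. Hence $R_\beta(n,k)\ge cn^{-1/2}$ for all $k$. □
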